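# Penalized Convex Relaxation of Bilinear Matrix Inequalities: The Optimal Bound on the Feasibility Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far an initial point may lie from the feasible set of a bilinear matrix inequality (BMI) if a penalized convex relaxation is to return a feasible point. For $n$ variables, Kheirandishfard, Zohrizadeh and Madani proved that the semidefinite programming (SDP), second-order cone programming (SOCP) and parabolic relaxations succeed when a normalized distance is below $1/4$, $1/(2n)$ and $1/(2+2\sqrt n)$, respectively. We first show that shifting the center of the penalty by an explicit vector gives the same conclusion below $1/\sqrt{12}$ for SDP, and below $(7+5\sqrt n)^{-1/2}$ for the other two. Next, we compute a center with which all three relaxations succeed at every distance below $1/\sqrt8$, in every dimension. Finally, we prove that $1/\sqrt8$ is optimal: under any larger constant bound, finding a feasible point is NP-hard. The guarantees hold under a weaker regularity condition and come with explicit penalty parameters.

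## I. INTRODUCTION

Many robust and structured controller design problems lead to BMI constraints [1], and deciding whether such a constraint is feasible is NP-hard [2]. Practical methods therefore start from an initial point and solve convex surrogates built around it [3], [4]. This raises the question of how good the initial point has to be.

The closest earlier work is [5], where a penalty centered at the initial point $\check x$ is added to the SDP, SOCP and parabolic relaxations. The quality of $\check x$ is measured by
$$\delta=\|p\|_2\,d_{\mathcal F}(\check x)/s(\check x),$$
where $d_{\mathcal F}$ is the distance to the feasible set, $\|p\|_2$ measures the bilinear terms, and $s$ is a Mangasarian–Fromovitz margin. Theorem 2 of [5] shows that the relaxation has a unique solution, which is feasible for the BMI, if the penalty is large and $\delta$ is below the first row of Table I. A sequential version is tested in [6].

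Later papers treat quadratically constrained programs, including equality constraints, under a linear independence condition. In [7], the corresponding constant is $[2+2\binom{n-1}{r-1}]^{-1}$ for relaxations with $r\times r$ semidefinite blocks. In [8], a bound involving two pencil norms is obtained for the parabolic relaxation, together with an explicit penalty parameter. Neither constant exceeds $1/4$. Local exactness of SDP relaxations for nearest point problems is studied in [9]. Outside the relaxation literature, Robinson's theorem on Newton's method [10] yields a feasible point if $\delta+\delta^2\le1/4$, that is, up to about $0.207$. To our knowledge, $1/4$ is the largest constant established so far.

This paper raises the constant to $1/\sqrt8\approx0.354$ for all three relaxations, and proves that no polynomial-time method can guarantee a feasible point for a larger constant unless $\mathrm P=\mathrm{NP}$. Table I also lists the bounds available with less computation. The gains in Theorems 2–4 come from the choice of the center of the penalty. Theorem 6 shows that they are impossible if the center stays at $\check x$.

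**TABLE I.** Strict upper bounds on $\delta$ that guarantee success for a large penalty.

| Result | Center of the penalty | SDP | SOCP | Parabolic |
|---|---|---|---|---|
| [5] | $\check x$ | $\frac14$ | $\frac1{2n}$ | $\frac1{2+2\sqrt n}$ |
| Theorem 1 | $\check x$ | $\frac14$ | $\frac1{2+2\sqrt n}$ | $\frac1{2+2\sqrt n}$ |
| Theorem 2 | explicit shift of $\check x$ | $\frac1{\sqrt{12}}$ | $\frac1{\sqrt{7+5\sqrt n}}$ | $\frac1{\sqrt{7+5\sqrt n}}$ |
| Theorem 3 | from one relaxation | $\frac1{\sqrt8}$ | $\frac1{\sqrt{4+4\sqrt n}}$ | $\frac1{\sqrt{4+4\sqrt n}}$ |
| Theorem 4 | from $\lceil2/\sqrt\varepsilon\rceil$ unlifted convex problems | $\frac{1-\varepsilon}{\sqrt8}$ | $\frac{1-\varepsilon}{\sqrt8}$ | $\frac{1-\varepsilon}{\sqrt8}$ |

Several ingredients are borrowed. Moving along a direction that decreases all constraints is the idea behind feasible direction methods [11]. Lemma 5 is a primal form of the classical bound on multipliers by a Slater point. The iteration in Theorem 4 and its analysis are those of accelerated minimax and prox-linear methods [12], [13]. The hardness proof uses the encoding of two-prover games as quadratic programs [14], which also underlies the inapproximability of norm maximization over polytopes [15].

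### A. Notation

The space of real symmetric $n\times n$ matrices is $\mathbb S_n$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_q$ for an induced matrix norm, and $\|\cdot\|_*$ for the nuclear norm. The largest eigenvalue is $\bar\lambda(\cdot)$. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector.

## II. PROBLEM FORMULATION

Given $c\in\mathbb R^n$, consider the problem
$$\text{minimize }\ c^\top x\qquad\text{subject to }\ g(x)\triangleq p(x,xx^\top)\preceq0, \tag{1}$$
where
$$p(x,X)=F_0+K(x)+L(X),\qquad K(x)=\sum_ix_iK_i,\qquad L(X)=\sum_{i,j}X_{ij}L_{ij}.$$
As in [5], the matrices $F_0$, $K_i$ and $L_{ij}=L_{ji}$ are arbitrary members of $\mathbb S_m$. The feasible set of (1) is $\mathcal F$. The derivative of $g$ at $x$ in the direction $b$ is
$$Dg(x)[b]=K(b)+L(xb^\top+bx^\top).$$

## III. PRELIMINARIES

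The first two definitions recall quantities from [5].

**Definition 1 (Pencil Norm).** For $q\geq1$, let $\|p\|_q=\max_{\|u\|=1}\big\|[u^\top L_{ij}u]_{i,j}\big\|_q$.

We fix a number $\rho>0$ with $\rho\ge\|p\|_2$. One may take the pencil norm itself, or a computable bound such as the spectral norm of the block matrix $[L_{ij}]$. Duality between the spectral and nuclear norms gives
$$\|L(M)\|\le\rho\|M\|_*\qquad(M\in\mathbb S_n). \tag{2}$$

**Definition 2 (Feasibility Distance and G-MFCQ).** Let
$$d_{\mathcal F}(x)=\inf_{z\in\mathcal F}\|x-z\|,\qquad s(x)=\max_{\|b\|=1}\,-\bar\lambda(Dg(x)[b]).$$
The generalized Mangasarian–Fromovitz constraint qualification (G-MFCQ) holds at $x$ if $s(x)>0$.

G-MFCQ fails at every point if the BMI contains a two-sided bound such as $-1\le x_1\le1$. We use the following weaker condition.

**Definition 3 (Regularity Certificate).** A certificate at $\check x$ is a triple $(b,\beta,\sigma)$ with $\|b\|\le1$, $\sigma>0$ and $0\le\beta\le2\rho/\sigma$, such that
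$$\beta g(\check x)+Dg(\check x)[b]\preceq-\sigma I.$$

Under G-MFCQ there is a certificate with $\beta=0$ and $\sigma=s(\check x)$. More generally, if $g(\check x)+Dg(\check x)[b_0]\preceq-\sigma_0I$ for some $b_0$ and $\sigma_0>0$, then a small positive multiple of $(b_0,1,\sigma_0)$ is a certificate. This covers every feasible point that satisfies the ordinary MFCQ.

**Definition 4 (Correction Map).** Given a certificate and $\tau\in[0,1/2]$, let
$$T_\tau(x)=x+\frac{\tau\sigma}{\rho}\big(b-\beta(x-\check x)\big).$$
For $\beta=0$, this map is a translation along $b$.

## IV. CONVEX RELAXATION

The relaxations of [5] replace $X=xx^\top$ by $X-xx^\top\in\mathcal C$. The SDP, SOCP and parabolic relaxations correspond, in this order, to
$$\begin{aligned}
\mathcal C_1&=\{H\in\mathbb S_n: H\succeq0\},\\
\mathcal C_2&=\{H\in\mathbb S_n: H_{ii}\ge0,\ H_{ii}H_{jj}\ge H_{ij}^2\ \ \forall i,j\},\\
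\mathcal C_3&=\{H\in\mathbb S_n: H_{ii}\ge0,\ H_{ii}+H_{jj}\ge2|H_{ij}|\ \ \forall i,j\}.
\end{aligned}$$
These are closed convex cones with $\mathcal C_1\subseteq\mathcal C_2\subseteq\mathcal C_3$. We measure their size by
$$\kappa_k=\max\{\|H\|_*: H\in\mathcal C_k,\ \operatorname{tr}H=1\}.$$
Lemma 1 shows that $\kappa_1=1$ and $\sqrt n/2<\kappa_2\le\kappa_3=\sqrt n$.

From now on $\mathcal C=\mathcal C_k$ for some $k$, and $\kappa\ge1$ is any number such that
$$\|L(H)\|\le\kappa\rho\operatorname{tr}H\qquad(H\in\mathcal C). \tag{3}$$
By (2), one can always take $\kappa=1$ for SDP and $\kappa=\sqrt n$ for the other two relaxations. The data-dependent choice $\kappa=\max\{1,\|p\|_1/\rho\}$, in the spirit of [5], [8], is also valid.

## V. PENALIZED CONVEX RELAXATION

For a center $y\in\mathbb R^n$ and a parameter $\eta>0$, let $\mathrm P(y,\eta)$ be the convex problem
$$\begin{aligned}
\underset{x,\,X}{\text{minimize}}\quad&c^\top x+\eta\,(\operatorname{tr}X-2y^\top x+y^\top y)\\
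\text{subject to}\quad&p(x,X)\preceq0,\qquad X-xx^\top\in\mathcal C.
\end{aligned}$$
Following [7], we call it *tight* if it has exactly one optimal solution $(x,X)$ and this solution satisfies $X=xx^\top$. In that case $x$ is the global minimizer of $c^\top x+\eta\|x-y\|^2$ over $\mathcal F$.

Fix an initial point $\check x$ and a certificate at $\check x$, and put
$$\delta=\frac{\rho\,d_{\mathcal F}(\check x)}{\sigma},\qquad\Delta=\delta+\frac{\rho\|c\|}{\sigma\eta}.$$
For $\rho=\|p\|_2$ and $\sigma=s(\check x)$, this $\delta$ is the ratio used in [5]. If $\delta<\omega$, then $\Delta<\omega$ holds for every $\eta>\rho\|c\|/(\sigma(\omega-\delta))$. All proofs are deferred to the Appendix.

### A. Explicit Centers

We begin with the center used in [5].

**Theorem 1.** *If $\Delta<1/(2+2\kappa)$, then $\mathrm P(\check x,\eta)$ is tight. If in addition $\check x\in\mathcal F$, its solution satisfies $c^\top x\le c^\top\check x$.*

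This treats feasible and infeasible initial points together, with the weaker regularity condition and an explicit $\eta$. The better SOCP constant simply reflects $\mathcal C_2\subseteq\mathcal C_3$. The next theorem enlarges all three constants and still solves only one relaxation.

**Theorem 2.** *Let*
$$y=\check x+\frac{2\kappa+1}{5\kappa+1}\cdot\frac\sigma\rho\,b.$$
*If $\Delta<1/\sqrt{7+5\kappa}$, then $\mathrm P(y,\eta)$ is tight.*

### B. Computed Centers

Even when $\mathrm P(\check x,\eta)$ is not tight, one correction step can make its solution strictly feasible.

**Theorem 3.** *Assume $\Delta<1/\sqrt{4+4\kappa}$. Let $(x,X)$ be any optimal solution of $\mathrm P(\check x,\eta)$, and let $\hat x=T_\tau(x)$ with $\tau=\kappa/(2+2\kappa)$. Then*
$$g(\hat x)\preceq-\mu I,\qquad\mu=\frac{\kappa\sigma^2}{\rho}\Big(\frac1{4+4\kappa}-\Delta^2\Big)>0.$$
*Moreover, $\mathrm P(\hat x,\eta')$ is tight for every $\eta'>\frac12\|c\|\sqrt{\kappa\rho/\mu}$.*

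Thus a single SDP recovers a feasible point whenever $\delta<1/\sqrt8$. To reach the same constant without an $n\times n$ semidefinite constraint, set $t_0=0$ and $x^0=u^0=\check x$, and perform the following steps for $j=1,\dots,N$.

1. Put $t_j=\big(1+\sqrt{1+4t_{j-1}^2}\big)/2$ and $w^j=(1-1/t_j)x^{j-1}+u^{j-1}/t_j$.
2. Let $x^j$ be the optimal $x$ in
$$\begin{aligned}
\underset{x\in\mathbb R^n,\ \xi\ge0}{\text{minimize}}\quad&\|x-\check x\|^2+\|x-w^j\|^2+\xi/\rho\\
\text{subject to}\quad&g(w^j)+Dg(w^j)[x-w^j]\preceq\xi I.
\end{aligned}\tag{4}$$
3. Put $u^j=t_jx^j-(t_j-1)x^{j-1}$.

Problem (4) has $n+1$ variables and one linear matrix inequality of order $m$.

**Theorem 4.** *Let $N\ge1$ and assume*
$$R^2\triangleq\Big(1+\frac8{(N+1)^2}\Big)\delta^2<\frac18.$$
*Then $\hat x=T_{1/4}(x^N)$ satisfies $g(\hat x)\preceq-\mu I$ with $\mu=(\sigma^2/\rho)(1/8-R^2)$. For each of the three cones, $\mathrm P(\hat x,\eta)$ is tight for every $\eta>\frac12\|c\|\sqrt{\kappa\rho/\mu}$.*

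Two steps cover $\delta\le0.257$ in every dimension, which already exceeds the SDP constant of [5]. Since $(1+2t)^{-1/2}\ge1-t$ for $t\geq0$, the choice $N=\lceil2/\sqrt\varepsilon\rceil$ covers all $\delta<(1-\varepsilon)/\sqrt8$.

### C. Optimality of the Bounds

The next theorem identifies $1/\sqrt8$ as the threshold of tractability.

**Theorem 5.** *Fix $\omega>0$. Consider rational inputs consisting of $p$, $\check x$, $\rho$ and a certificate.*

*(a) If $\omega<1/\sqrt8$, there is a polynomial-time algorithm that returns a strictly feasible rational point for every input with $\delta\le\omega$.*

*(b) If $\omega>1/\sqrt8$, it is NP-hard to distinguish inputs with $\delta\le\omega$ from inputs with $\mathcal F=\emptyset$. This holds even if $g$ is diagonal with a single nonlinear entry, $\check x=0$, $\rho=\|p\|_2=s(0)=1$, and the certificate is $(e_1,0,1)$.*

Feasibility of a rational point can be checked in polynomial time. Hence (b) excludes an algorithm as in (a) for $\omega>1/\sqrt8$, unless $\mathrm P=\mathrm{NP}$. The last theorem needs no complexity assumption.

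**Theorem 6.** *Let $n\ge2$ and $\mathcal C=\mathcal C_k$.*

*(a) There is an instance with $\check x=0$, $\|p\|_2=s(0)=1$ and $d_{\mathcal F}(0)\le1/(2+2\kappa_k)$ for which $\mathrm P(0,\eta)$ is not tight for any $\eta>0$.*

*(b) If $\kappa_k>1$, there is an instance with $\check x=0$, $\|p\|_2=s(0)=1$ and $d_{\mathcal F}(0)\le1/\sqrt{2\kappa_k}$ that has the following property. The maximum defining $s(0)$ is attained at a unique $b$. For all $y\in\mathbb Rb$ and $\eta>0$, every optimal solution $(x,X)$ of $\mathrm P(y,\eta)$ satisfies $(x+\mathbb Rb)\cap\mathcal F=\emptyset$.*

By (a), Theorem 1 with $\kappa=\kappa_k$ is sharp for each cone. Part (a) also shows that the non-strict inequality in [5, Theorem 2] has to be strict for $k=1,3$. By (b), the order $n^{-1/4}$ is optimal for the SOCP and parabolic relaxations, both for the shift in Theorem 2 and for the correction in Theorem 3.

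## VI. CONCLUSIONS

With a suitable center, the penalized SDP, SOCP and parabolic relaxations recover a feasible point of a BMI whenever the normalized feasibility distance is below $1/\sqrt8$. This bound is independent of the dimension, and recovery is NP-hard for every larger constant. As in [5], the recovered point is globally optimal for the penalized problem. No claim is made that it is globally optimal for (1).

## APPENDIX

We first verify the claims of Section IV.

**Lemma 1.** *We have $\kappa_1=1$ and $\sqrt n/2<\kappa_2\le\kappa_3=\sqrt n$, with $\kappa_2=\sqrt n$ if $n$ is a power of $4$. Also, $\|L(H)\|\le\|p\|_1\operatorname{tr}H$ for all $H\in\mathcal C_3$.*

*Proof.* The nuclear norm of a positive semidefinite matrix is its trace, so $\kappa_1=1$. For $H\in\mathcal C_3$ and $A\in\mathbb S_n$,
$$|\operatorname{tr}(AH)|\le\sum_{i,j}|A_{ij}|\frac{H_{ii}+H_{jj}}2\le\|A\|_1\operatorname{tr}H\le\sqrt n\,\|A\|\operatorname{tr}H.$$
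This gives $\kappa_2\le\kappa_3\le\sqrt n$. Taking $A=[u^\top L_{ij}u]_{i,j}$ gives the last assertion.

The matrix $(e_1\mathbf 1^\top+\mathbf 1e_1^\top)/2$ belongs to $\mathcal C_3$ and has trace $1$. Apart from zeros, its eigenvalues are $(1\pm\sqrt n)/2$. Hence $\kappa_3=\sqrt n$.

Finally, let $n'>n/4$ be the largest power of $4$ not exceeding $n$. The Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$ of order $n'$ has unit diagonal and entries $\pm1$, and its square is $n'I$. Padded with zeros, it belongs to $\mathcal C_2$. Hence $\kappa_2\ge\sqrt{n'}$. ∎

In Lemmas 2–6 and the proofs of Theorems 1–4 and 5(a), the set $\mathcal F$ is nonempty and we use the following normalization. Put $\ell=\sigma/\rho$, substitute $x=\check x+\ell x'$ and $X-xx^\top=\ell^2H$, and divide $g$ by $\rho\ell^2=\sigma^2/\rho$. Centers and iterates are transformed in the same way as $x$, and $\beta$ is replaced by $\beta\ell$. After dropping the primes,
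$$\check x=0,\qquad\rho=\sigma=1,\qquad0\le\beta\le2,\qquad\beta F_0+K(b)\preceq-I. \tag{5}$$
Inequalities (2) and (3) hold with $\rho=1$, and $T_\tau(x)=(1-\tau\beta)x+\tau b$. Up to a positive factor and an additive constant in the objective, $\mathrm P(y,\eta)$ becomes
$$\begin{aligned}
\text{minimize}\quad&J(x,H)=\|x-y+f\|^2+\operatorname{tr}H\\
\text{subject to}\quad&g(x)+L(H)\preceq0,\qquad H\in\mathcal C,
\end{aligned}\tag{6}$$
where $f=c/(2\eta\ell)$. Write $\epsilon=\|f\|$, so that $\Delta=\delta+2\epsilon$. Fix $z\in\mathcal F$ with $\|z\|=\delta$.

**Lemma 2.** *Problem (6) has an optimal solution, and it is tight if every optimal solution has $\operatorname{tr}H=0$. If $y=0$, every optimal solution satisfies, with $h=\operatorname{tr}H$,*
$$g(x)\preceq\kappa hI,\qquad\|x+f\|\le\delta+\epsilon,\qquad\|x\|^2+h\le\Delta^2. \tag{7}$$

*Proof.* The pair $(z,0)$ is feasible, and $|H_{ij}|\le\operatorname{tr}H$ on $\mathcal C$. Thus the feasible sublevel sets are compact, and the minimum is attained.

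Suppose that every optimal solution has $\operatorname{tr}H=0$, and hence $H=0$. In the variables $(x,X)$ the problem is convex, so the midpoint of two optimal solutions $(x,xx^\top)$ and $(x',x'x'^\top)$ is optimal. This midpoint has $H=(x-x')(x-x')^\top/4$, which forces $x=x'$.

The first inequality in (7) follows from (3). Comparison with $(z,0)$ gives $\|x+f\|^2+h\le(\delta+\epsilon)^2$, which implies the second. The third follows because the vector $(x,\sqrt h)$ is at distance $\epsilon$ from $(x+f,\sqrt h)$. ∎

The next two lemmas describe the effect of the correction map.

**Lemma 3.** *Let $x\in\mathbb R^n$, $r=\|x\|$, $\tau\in[0,1/2]$, $a=\tau\beta\in[0,1]$ and $\bar x=(1-a)x$. Then*
$$g(T_\tau(x))\preceq(1-a)g(x)+\big[a(1-a)r^2+\tau\|2\bar x+\tau b\|-\tau\big]I. \tag{8}$$
*In particular,*
$$g(T_\tau(x))\preceq(1-a)\big[g(x)+(ar^2+2\tau r)I\big]-\tau(1-\tau)I. \tag{9}$$

*Proof.* Put $w=T_\tau(x)=\bar x+\tau b$ and $v=2\bar x+\tau b$. Expansion gives
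$$g(w)=(1-a)g(x)+\tau\big(\beta F_0+K(b)\big)+L(M),$$
where
$$M=ww^\top-(1-a)xx^\top=\tfrac\tau2(bv^\top+vb^\top)-a(1-a)xx^\top.$$
Since $\|M\|_*\le\tau\|v\|+a(1-a)r^2$, inequality (8) follows from (2) and (5). For (9), use $\|v\|\le2(1-a)r+\tau$. ∎

**Lemma 4.** *Let $\alpha\ge1$, $h\ge0$ and $\tau=\alpha/(2+2\alpha)$. If $g(x)\preceq\alpha hI$ and $\|x\|^2+h\le R^2<1/(4+4\alpha)$, then*
$$g(T_\tau(x))\preceq-\alpha\Big(\frac1{4+4\alpha}-R^2\Big)I.$$

*Proof.* In the notation of Lemma 3, we have $r<1/2\le2\tau$. Therefore
$$(1-a)(ar^2+2\tau r)\le(1-a^2)\,2\tau r\le\alpha r^2+\tau^2/\alpha.$$
Now (9) gives
$$\bar\lambda\big(g(T_\tau(x))\big)\le\alpha(h+r^2)+\Big(1+\frac1\alpha\Big)\tau^2-\tau\le\alpha R^2-\frac{\alpha}{4+4\alpha}.\qquad∎$$

The following lemma derives tightness from a strictly feasible point near the center.

**Lemma 5.** *If some $w\in\mathbb R^n$ satisfies $\bar\lambda(g(w))+\kappa\|w-y+f\|^2<0$, then (6) is tight.*

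*Proof.* Put $\mu=-\bar\lambda(g(w))>0$. Suppose that an optimal solution $(x,H)$ has $h=\operatorname{tr}H>0$. For small $t>0$, define
$$x_t=(1-t)x+tw,\qquad H_t=\Big(1-t-\frac{t\mu}{\kappa h}\Big)H+t(1-t)(x-w)(x-w)^\top.$$
Then $H_t\in\mathcal C$ and
$$x_tx_t^\top+H_t=(1-t)(xx^\top+H)+t\,ww^\top-\frac{t\mu}{\kappa h}H.$$
The pencil and the objective are affine in $(x,X)$. Using (3) and $J\ge0$, we obtain
$$g(x_t)+L(H_t)\preceq-t\mu I-\frac{t\mu}{\kappa h}L(H)\preceq0,$$
$$J(x_t,H_t)=(1-t)J(x,H)+t\big(\|w-y+f\|^2-\mu/\kappa\big)<J(x,H).$$
This contradicts optimality, so Lemma 2 applies. ∎

Taking $w=y$ and returning to the original units gives
$$g(y)\preceq-\mu I\ \text{ and }\ \kappa\rho\|c\|^2<4\mu\eta^2\quad\Longrightarrow\quad\mathrm P(y,\eta)\text{ is tight}. \tag{10}$$

**Lemma 6.** *The function $\Phi(x)=\|x\|^2+\max\{0,\bar\lambda(g(x))\}$ is convex, and the iterates of Section V-B satisfy*
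$$\Phi(x^N)\le\Big(1+\frac8{(N+1)^2}\Big)\delta^2.$$

*Proof.* The function $\Phi$ is the maximum of $\|x\|^2$ and the quadratics $\|x\|^2+u^\top g(x)u$ with $\|u\|=1$. Each of these is convex because $\|p\|_2\le1$.

Let $\Phi_w$ be obtained from $\Phi$ by replacing $g$ with its linearization at $w$. The linearization error is $L((x-w)(x-w)^\top)$, so $|\Phi(x)-\Phi_w(x)|\le\|x-w\|^2$. The point $x^j$ minimizes $\Phi_{w^j}(x)+\|x-w^j\|^2$, which is the sum of $2\|x\|^2$ and a convex function. Hence, for every $v$,
$$\begin{aligned}
\Phi(x^j)+2\|v-x^j\|^2&\le\Phi_{w^j}(x^j)+\|x^j-w^j\|^2+2\|v-x^j\|^2\\
&\le\Phi_{w^j}(v)+\|v-w^j\|^2\\
&\le\Phi(v)+2\|v-w^j\|^2.
\end{aligned}$$
Choose $v=(1-1/t_j)x^{j-1}+z/t_j$. Then $v-x^j=(z-u^j)/t_j$ and $v-w^j=(z-u^{j-1})/t_j$. Put $E_j=\Phi(x^j)-\Phi(z)$. Convexity of $\Phi$ and the identity $t_j^2-t_j=t_{j-1}^2$ yield
$$t_j^2E_j+2\|z-u^j\|^2\le t_{j-1}^2E_{j-1}+2\|z-u^{j-1}\|^2.$$
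Thus $t_N^2E_N\le2\delta^2$. Finally, $\Phi(z)=\delta^2$, and $t_N\ge(N+1)/2$ because $t_1=1$ and $t_j\ge t_{j-1}+1/2$. ∎

**Proof of Theorem 1.** Let $\omega=1/(2+2\kappa)$. Suppose that an optimal solution $(x,H)$ of (6) with $y=0$ has $h=\operatorname{tr}H>0$. By (7), $r=\|x\|<\omega$, so $\nu=2\omega-\beta r^2$ is positive. For small $\tau>0$, put
$$x_\tau=T_\tau(x),\qquad H_\tau=(1-\tau\beta)(1-\tau\nu/h)H\in\mathcal C.$$
Inequalities (9) and (3) give
$$g(x_\tau)+L(H_\tau)\preceq\tau\,(\kappa\nu+\beta r^2+2r-1+\tau)I.$$
Since $\kappa\ge1$ and $2\kappa\omega=1-2\omega$, the expression in parentheses is at most $2(r-\omega)+\tau$. Hence $(x_\tau,H_\tau)$ is feasible for small $\tau$.

Next, $-2(x+f)^\top x=\epsilon^2-\|x+f\|^2-r^2\le\epsilon^2-r^2$, and $\beta\epsilon^2\le2\epsilon$. By (7),
$$\begin{aligned}
\frac{d}{d\tau}J(x_\tau,H_\tau)\Big|_{\tau=0}&=2(x+f)^\top(b-\beta x)-\beta h-\nu\\
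&\le2(\delta+\epsilon)+2\epsilon-\beta r^2-\nu\\
&=2(\Delta-\omega)<0.
\end{aligned}$$
This contradicts optimality, so (6) is tight by Lemma 2. If $\check x\in\mathcal F$, comparison with $(\check x,\check x\check x^\top)$ gives $c^\top x\le c^\top\check x$. ∎

**Proof of Theorem 2.** Let $\omega=(7+5\kappa)^{-1/2}$ and $\tau=2\kappa/(5\kappa+1)$. The center is then $y=(\tau+\frac\tau{2\kappa})b$. Put $a=\tau\beta$, $\bar z=(1-a)z$ and $w=T_\tau(z)$.

Since $g(z)\preceq0$ and $\tau\|2\bar z+\tau b\|\le\tau^2+\|\bar z+\frac\tau2b\|^2$, inequality (8) gives
$$\bar\lambda(g(w))\le a(1-a)\delta^2+\|\bar z\|^2+\tau b^\top\bar z+\tfrac54\tau^2-\tau.$$
The first two terms on the right add up to $(1-a)\delta^2\le\delta^2$. Also, $w-y=\bar z-\frac\tau{2\kappa}b$, so
$$\kappa\|w-y+f\|^2\le\kappa(\delta+\epsilon)^2-\tau b^\top\bar z+\tau\epsilon+\frac{\tau^2}{4\kappa}.$$
When these bounds are added, the terms in $b^\top\bar z$ cancel. The choice of $\tau$ gives $(\frac54+\frac1{4\kappa})\tau^2=\frac\tau2$, and therefore
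$$\bar\lambda(g(w))+\kappa\|w-y+f\|^2\le(1+\kappa)(\delta+\epsilon)^2+\tau\epsilon-\frac\tau2. \tag{11}$$
We have $(1+\kappa)\omega^2\le\tau/2$, because $(1+\kappa)(5+1/\kappa)\le7+5\kappa$. Since $\delta+\epsilon\le\omega\le1/2$, the right side of (11) is at most
$$\frac\tau{2\omega}(\delta+\epsilon)+\frac\tau{2\omega}\epsilon-\frac\tau2=\frac\tau2\Big(\frac\Delta\omega-1\Big)<0.$$
Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** By (7), Lemma 4 applies with $\alpha=\kappa$ and $R=\Delta$. Multiplying its conclusion by $\sigma^2/\rho$ gives the bound in the original units. Tightness follows from (10). ∎

**Proof of Theorem 4.** Let $h=\max\{0,\bar\lambda(g(x^N))\}$. Then $g(x^N)\preceq hI$, and $\|x^N\|^2+h\le R^2$ by Lemma 6. Apply Lemma 4 with $\alpha=1$, return to the original units, and use (10). ∎

**Proof of Theorem 5(a).** The normalization uses only rational operations. Fix a rational $\gamma>0$ with $\omega^2+\gamma<1/8$.

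We use the following consequence of the ellipsoid method [16, Theorem 4.3.13]. If a convex function $\Phi$ on $\mathbb R^n$ can be evaluated to any prescribed precision in polynomial time, then one can compute in polynomial time a rational $x$ such that $\Phi(x)\le\Phi(v)+\gamma$ for all $\|v\|\le1-\gamma$.

This applies to the function in Lemma 6. Taking $v=z$ gives $\Phi(x)<1/8$. By Lemma 4 with $\alpha=1$, the rational point $T_{1/4}(x)$ is strictly feasible. ∎

**Proof of Theorem 5(b).** We use the following consequence of the PCP and parallel repetition theorems [17], [18]. For every $\varepsilon>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite multigraph $(V,E)$ with a relation $R_e\subseteq\Sigma^2$ on each edge, distinguish between two cases:

* YES: some labeling $V\to\Sigma$ satisfies every edge.
* NO: every labeling satisfies at most $\varepsilon|E|$ edges.

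Choose a rational $\varepsilon\in(0,1/16)$ such that
$$\Big(\frac12-\sqrt{\frac1{16}-\varepsilon}\Big)^2+\frac1{16}+\frac{\varepsilon^2}8\le\omega^2. \tag{12}$$
This is possible because the left side tends to $1/8$ as $\varepsilon\to0$. After deleting isolated vertices and repeating each edge $|E|$ times, we may assume that $|E|=M^2$ for an integer $M$ and that $|V|\le2M^2$. Put $\lambda=1/(4M)$ and $\nu=\lambda/(|\Sigma|+1)$.

*Construction.* The variables are a scalar $x_1$, a variable $u_{i,a}$ for each $i\in V$ and $a\in\Sigma$, and a variable $v_{e,a,a'}$ for each $e\in E$ and $(a,a')\in R_e$. Abbreviate $U_{i,a}=u_{i,a}/\varepsilon+\nu x_1$. The constraints are
$$(x_1-\tfrac12)^2+\varepsilon-\|v\|^2\le0, \tag{13}$$
$$U_{i,a}\ge0,\qquad\sum_{a\in\Sigma}U_{i,a}\le\lambda(1+x_1), \tag{14}$$
$$\pm v_{e,a,a'}\le U_{i,a},\qquad\pm v_{e,a,a'}\le U_{j,a'}\qquad(e=(i,j)). \tag{15}$$
Written in the form "affine function $\le0$", each inequality in (14) and (15) has coefficient $-\nu$ on $x_1$. Divide these affine functions by $\nu$, and place them on the diagonal of $g$ together with the left side of (13). The construction takes polynomial time.

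We have $Dg(0)[e_1]=-I$, so $s(0)\ge1$. Equality holds because the gradient of (13) at the origin is $-e_1$. The only quadratic form is $x_1^2-\|v\|^2$, so $\|p\|_2=1$.

*YES case.* Fix a satisfying labeling. Set $u_{i,a}=\varepsilon\lambda$ if $a$ is the label of $i$, and $v_{e,a,a'}=\lambda$ if $(a,a')$ is the pair of labels on $e$. Set the other entries of $u$ and $v$ to zero, and let
$$x_1=\tfrac12-\sqrt{\tfrac1{16}-\varepsilon}>0.$$
Then $U_{i,a}$ equals $\lambda+\nu x_1$ for the chosen label and $\nu x_1$ otherwise, so (14) and (15) hold. Since $\|v\|^2=M^2\lambda^2=1/16$, constraint (13) holds as well. Finally, $\|u\|^2\le\varepsilon^2/8$, and (12) gives $d_{\mathcal F}(0)\le\omega$.

*NO case.* Suppose that (14) and (15) hold, and put $S=\lambda(1+x_1)$. By (14), $S\ge0$. If $S>0$, label the vertices independently at random, so that vertex $i$ receives label $a$ with probability at least $U_{i,a}/S$. This is possible by (14). By (15), the expected number of satisfied edges is at least
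$$\frac1{S^2}\sum_{e=(i,j)}\ \sum_{(a,a')\in R_e}U_{i,a}U_{j,a'}\ \ge\ \frac{\|v\|^2}{S^2}.$$
Thus $\|v\|^2\le\varepsilon M^2S^2$. The same bound holds if $S=0$, since then $v=0$. Consequently,
$$\|v\|^2\le\frac\varepsilon{16}(1+x_1)^2\le\frac\varepsilon{16}\Big(\frac92+2(x_1-\tfrac12)^2\Big)<\varepsilon+(x_1-\tfrac12)^2.$$
This violates (13), so $\mathcal F=\emptyset$. ∎

**Proof of Theorem 6.** Write $\kappa=\kappa_k$. Choose $H_0\in\mathcal C$ with $\operatorname{tr}H_0=1$ and $\|H_0\|_*=\kappa$, taking $H_0=e_1e_1^\top$ if $\kappa=1$. Let $A$ act as $-I$ on the span of the eigenvectors of $H_0$ with positive eigenvalues, and as $I$ on its orthogonal complement. Then $\|A\|=1$ and $\operatorname{tr}(AH_0)=-\kappa$. Both subspaces are nonzero, so there are orthonormal vectors $b$ and $v$ with $Ab=b$ and $Av=-v$.

Consider a scalar constraint $q(x)\le0$ whose quadratic part is $x^\top Ax$. Its relaxation is $q(x)+\operatorname{tr}(AH)\le0$, where $H=X-xx^\top\in\mathcal C$. This implies
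$$\operatorname{tr}H\ge q(x)/\kappa. \tag{16}$$
If $q(x)>0$, equality is attained by the nonzero matrix $H=q(x)H_0/\kappa$.

*(a)* Let $\omega=1/(2+2\kappa)$, $c=b$ and
$$g(x)=q(x)=\omega-\omega^2-b^\top x+x^\top Ax.$$
Then $\|p\|_2=s(0)=1$ and $\omega b\in\mathcal F$. By (16), the objective of $\mathrm P(0,\eta)$ is at least
$$b^\top x+\eta\big(\|x\|^2+q(x)/\kappa\big).$$
This convex function is minimized at $x=tb$, where $t=\omega(1-\kappa/\eta)<\omega$. Since $q(tb)=(\omega-t)(1-\omega-t)>0$, the lower bound is attained by a solution with $H\ne0$. Hence the relaxation is not tight.

*(b)* Let $t=1/\sqrt{8\kappa}$, $c=0$ and $g(x)=\operatorname{diag}(q(x),-b^\top x)$, where
$$q(x)=\tfrac12-b^\top x-2(\kappa-1)t\,v^\top x+x^\top Ax.$$
Then $\|p\|_2=1$ and $Dg(0)[b]=-I$. The second diagonal entry shows that $s(0)=1$ and that $b$ is the only maximizer. The point $2tv$ is feasible, so $d_{\mathcal F}(0)\le1/\sqrt{2\kappa}$. For every real $\theta$,
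$$q(\theta b+tv)=(\theta-\tfrac12)^2+t^2>0. \tag{17}$$

Let $y\in\mathbb Rb$. By (16), the objective of $\mathrm P(y,\eta)$ is at least $\eta(\|x-y\|^2+q(x)/\kappa)$. This function is strictly convex because $\kappa>1$. It is also separable in an orthonormal eigenbasis of $A$ containing $b$ and $v$. Minimizing coordinate by coordinate shows that its unique minimizer over $\{b^\top x\ge0\}$ lies on the line $tv+\mathbb Rb$.

By (17), the lower bound is attained at this minimizer, which is therefore the $x$-part of every optimal solution. By (17) again, the line $tv+\mathbb Rb$ contains no feasible point. ∎
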